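# Optimal sampling with general dictionaries: sharp sample size bounds without normalisation constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal sampling measure for least squares approximation in a $d$-dimensional space depends on the Gramian of a spanning dictionary, which is usually unknown. Trunschke and Nouy proposed to learn this matrix by repeatedly sampling from the measure induced by its current estimate. Their bound is polynomial in the condition number $\kappa$ of the Gramian and in the inverse failure probability. We give a variant of their method that recovers the Gramian up to a scalar, with relative accuracy $\delta$ and probability $1-p$, from
$$
\mathcal O\Big(\frac{d\ln(d^2/p)}{\delta^2}+\frac{d\ln\ln\kappa}{\ln d}\Big)
$$
sample points. It is given no normalisation constants, exact or approximate, and no bound on $\kappa$. The dictionary only has to be square integrable. We prove a matching lower bound for all adaptive algorithms. As $d\to\infty$ and $\delta\to0$, the optimal constant in front of either term is $1$ whenever that term dominates.

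## 1 Introduction

The number of point evaluations needed for a stable least squares approximation depends strongly on where the points lie. In a space of dimension $d$, it suffices to draw $\mathcal O(d\log d)$ points from a density proportional to the inverse Christoffel function [CM17].

This density is built from an orthonormal basis. On irregular domains, or for linearisations of nonlinear models, one often has only a spanning dictionary with an unknown Gramian. Estimating the Gramian is again a sampling problem, and the right density for it is the one we are trying to find.

Trunschke and Nouy [TN24] break this circle by iteration: each estimate of the Gramian supplies the density for the next. They leave tight non-asymptotic rates open and single out the unknown normalisation constants of these densities as the main obstacle. We determine how many sample points the problem requires when these constants are unavailable.

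### 1.1 Contributions and structure

Section 2 describes the algorithm. Its last stage is the iteration of [TN24], with one point per step and with every normalisation constant replaced by the number $d$. It is preceded by a coarse calibration and by a burn-in phase, which uses the same update with much larger steps.

Section 3 contains the two results.

- Theorem 4 bounds the oversampling factor after $k$ steps by $1+(2+o(1))\sqrt{d\ell/k}$, where $\ell=\lceil\ln(8d^2/p)\rceil$. The conditioning of the problem enters only through an additive start-up cost of order $d\ln\ln\kappa/\ln d$.
- Theorem 10 shows that both the rate and the start-up cost are optimal, including their leading constants.

Section 4 evaluates the bounds on two families of examples, and Section 5 discusses their limitations. The longer proofs are in the appendices.

### 1.2 Setting and related work

**Least squares approximation.** Let $\rho$ be a $\sigma$-finite measure on $\mathcal X$. Let $B:\mathcal X\to\mathbb R^D$ be a dictionary whose components span a subspace $\mathcal V\subseteq L^2(\rho)$ of known dimension $d\ge2$. Given points $x_i\sim w^{-1}\rho$, one approximates a function $u$ by minimising $\sum_i w(x_i)|u(x_i)-v(x_i)|^2$ over $v\in\mathcal V$.

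We write $\|\cdot\|$ for the $L^2(\rho)$-norm and $\|\cdot\|_2$ for the Euclidean and spectral norms. The oscillation $\operatorname{osc}$ of a vector is its largest minus its smallest entry, and that of a symmetric matrix is $\lambda_{\max}-\lambda_{\min}$. The letters $c$ and $C$ denote positive universal constants.

**Approximate optimal sampling.** Write the Gramian as
$$
G:=\int BB^\top\,\mathrm d\rho=U\Lambda U^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_1\ge\dots\ge\lambda_d>0,
$$
where $U$ has orthonormal columns. Then $b:=\Lambda^{-1/2}U^\top B$ is an orthonormal basis of $\mathcal V$, and $B=U\Lambda^{1/2}b$ almost everywhere.

Call a symmetric matrix $H\succeq0$ *admissible* if $\ker H=\ker G$. Its expression in the basis $b$ is the positive definite matrix
$$
S=S(H):=\Lambda^{-1/2}U^\top HU\Lambda^{-1/2}.
$$
The associated inverse Christoffel function, normalisation constant and sampling measure are
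$$
\mathfrak K_H:=B^\top H^+B=b^\top S^{-1}b,\qquad z_H:=\int\mathfrak K_H\,\mathrm d\rho=\operatorname{tr}S^{-1},\qquad \mu_H:=\frac{\mathfrak K_H}{z_H}\rho .
$$
The quality of $H$ is measured by the *oversampling factor*
$$
\gamma(H):=\lambda_{\max}(S)/\lambda_{\min}(S).
$$
Indeed, the weight $w=z_H/\mathfrak K_H$ satisfies $w\mathfrak K_G\le\gamma(H)d$. Hence $C\gamma(H)d\ln(d/p)$ points from $\mu_H$ give a stable least squares problem with probability $1-p$ [CM17, DC22]. The minimiser does not depend on the factor $z_H$.

**Remark 1 (Scale).** Neither $\mu_H$ nor $\gamma(H)$ changes when $H$ is multiplied by a positive scalar. The scale can be fixed if the norm of one nonzero function $v^\top B\in\mathcal V$ is known, for instance if $\rho$ is a probability measure and $\mathcal V$ contains the constants. After rescaling so that $v^\top Hv=v^\top Gv$, the number $1$ lies between the extreme eigenvalues of $S$. Then $\gamma(H)^{-1}G\preceq H\preceq\gamma(H)G$, and $\gamma(H)$ coincides with the factor studied in [TN24].

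**Sampling.** In one *draw*, an algorithm chooses $A\succeq0$ with $\operatorname{tr}(AG)>0$ and receives a point with law
$$
\frac{B^\top AB}{\operatorname{tr}(AG)}\,\rho. \tag{1}
$$
The denominator is not revealed. The algorithm may evaluate $B$ but has no other access to $\rho$. As in [TN24], where $A$ is a pseudo-inverse or a projector, draws are assumed exact, and cost is measured by their number.

Our bounds involve the parameter
$$
\kappa_*:=\min\big\{\kappa_{>0}(G),\ \rho(\mathcal X)\|\mathfrak K_G\|^2\big\},\qquad \kappa_{>0}(G):=\lambda_1/\lambda_d .
$$
It is always finite. The second entry depends only on $\mathcal V$ and $\rho$, and for a probability measure it is at most $d\|\mathfrak K_G\|_{L^\infty}$.

**Monte Carlo and framing approaches.** If $\rho$ is a probability measure, $\mathcal O(\|\mathfrak K_G\|_{L^\infty}\log d)$ points from $\rho$ give a bounded oversampling factor [AC20, DC22]. The multilevel method of [DC22] is cheaper, but needs a priori control of the Christoffel functions of nested subspaces.

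**Iterative approaches.** The main probability bound of [TN24, Section 3.2], written for failure probability $p$, is
$$
\gamma(\hat G^{(k)})\le\frac{\sqrt{kN}+\alpha}{\sqrt{kN}-\alpha},\qquad \alpha=\frac{DW}{\lambda_d\sqrt p}. \tag{2}
$$
Here $W^2$ is a squared entry of $G$ multiplied by $\kappa_{>0}(G)$ or $\operatorname{tr}G$. Each step uses $N$ times a random, possibly large, number of points, together with a Monte Carlo estimate of a normalisation constant.

The strongest previous guarantee we know is due to Herremans and Adcock [HA25], who extend the discrete method of [CLM+15]. For piecewise Lipschitz dictionaries on compact domains, and given a bound on $\|\mathfrak K_G\|_{L^\infty}$, they find a near-optimal density from
$$
\mathcal O\big(d\log d\cdot\log\|\mathfrak K_G\|_{L^\infty}\big) \tag{3}
$$
points. They work with a regularised Christoffel function that accounts for rounding errors.

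**Related techniques.** The update we use has the form of a one-point step of Tyler's iteration for scatter matrices [Tyl87], although our sampling law changes with the iterate. The comparison of adaptive and volume sampling in Proposition 2 is due to Deshpande and Vempala [DV06]. The rankings in Section 2.2 follow the Plackett–Luce model [Luc59, Pla75], and learning that model from subset queries is studied in [CGK+26]. A doubly logarithmic cost for locating an unknown scale also occurs in conditional sampling [AFL25].

## 2 Iterative refinement of the Gramian

For $x\sim\mu_H$, the matrix $B(x)B(x)^\top/\mathfrak K_H(x)$ has mean $G/z_H$. It therefore points in the right direction even if $z_H$ is unknown. This suggests the *update with step $\eta>0$*,
$$
H'=H+\eta\,\frac{B(x)B(x)^\top}{\mathfrak K_H(x)},\qquad x\sim\mu_H. \tag{4}
$$
It preserves admissibility almost surely and commutes with rescaling. It also multiplies $\det S(H)$ by exactly $1+\eta$, which gives a deterministic scale against which all eigenvalues can be measured.

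Fix $p\in(0,1)$ and set
$$
\ell:=\lceil\ln(8d^2/p)\rceil .
$$
Then $\ell\ge\max\{4,2\ln d\}$ and $d^2e^{-\ell}\le p/8$. The algorithm depends only on $d$ and $\ell$.

### 2.1 Initialisation

We choose the first $d$ points as in [TN24, Section 2.1]. For $k=0,\dots,d-1$, draw $x_{k+1}$ from (1) with $A=I-P_k$, where $P_k$ is the orthogonal projector onto the span of $B(x_1),\dots,B(x_k)$.

Let $Q:=(B(x_1)\cdots B(x_d))$ and let $v_i^\top$ be the rows of $Q^+$. The functions $\varphi_i:=v_i^\top B$ form the Lagrange basis for these points. Define
$$
\theta_i:=\ln\|\varphi_i\|^2,\qquad H_\vartheta:=\sum_{i=1}^de^{\vartheta_i}B(x_i)B(x_i)^\top\quad(\vartheta\in\mathbb R^d).
$$
The vector $\theta$ is unknown. We use two computable *initial guesses* for it, $\vartheta=(\ln\|v_i\|_2^2)_i$ and $\vartheta=0$. The next proposition shows that the dependence on the conditioning is confined to $\theta$.

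**Proposition 2.** *Almost surely, all matrices $H_\vartheta$ are admissible. With probability at least $1-3e^{-\ell}$, we have $\ln\gamma(H_\theta)\le2d\ell$, and one of the two initial guesses satisfies*
$$
\operatorname{osc}(\theta-\vartheta)\le\ln\kappa_*+2d\ell .
$$

*Proof.* Since $P_k$ has rank at most $k$, we have $\operatorname{tr}((I-P_k)G)\ge\lambda_{k+1}>0$. The draws are thus well defined, and $B(x_1),\dots,B(x_d)$ is almost surely a basis of the range of $G$. This gives admissibility.

Put $X:=(b(x_1)\cdots b(x_d))$, so that $Q=U\Lambda^{1/2}X$. The joint density of the points with respect to $\rho^{\otimes d}$ is
$$
\prod_{k=0}^{d-1}\frac{\|(I-P_k)B(x_{k+1})\|_2^2}{\operatorname{tr}((I-P_k)G)}\le\frac{\det(Q^\top Q)}{\det\Lambda}=\det(X)^2. \tag{5}
$$
(In [TN24] this law is identified with volume sampling. The denominators depend on the earlier points, so we use only the inequality.)

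Let $X_{-i}$ be $X$ without its $i$th column. Since $\varphi=X^{-1}b$, Cramer's rule gives
$$
\|\varphi_i\|^2=\det(X_{-i}^\top X_{-i})/\det(X)^2.
$$
A Gram determinant is the product of the squared distances of each column to the span of the preceding ones. Moreover, $\int\operatorname{dist}(b,E)^2\,\mathrm d\rho=d-\dim E$ for every subspace $E\subseteq\mathbb R^d$. Integrating over all points except $x_i$ therefore turns $\det(X_{-i}^\top X_{-i})$ into $d!$ and $\det(X)^2$ into $(d-1)!\,\mathfrak K_G(x_i)$. With (5), this yields
$$
\mathbb E\sum_i\|\varphi_i\|^2\mathfrak K_G(x_i)\le d^2d!,\qquad
\mathbb E\sum_i\|\varphi_i\|^2\le d\,d!\,\rho(\mathcal X),\qquad
\mathbb E\sum_i\mathfrak K_G(x_i)\le d!\,\|\mathfrak K_G\|^2 .
$$
By Markov's inequality, with probability at least $1-3e^{-\ell}$ none of the three sums exceeds $e^\ell$ times its bound. We work on this event.

The matrix $S=S(H_\theta)=X\operatorname{diag}(e^{\theta_i})X^\top$ satisfies $\operatorname{tr}S^{-1}=d$ and $\operatorname{tr}S=\sum_i\|\varphi_i\|^2\mathfrak K_G(x_i)$. Using $d!\le d^{d-1}$ and $2\ln d\le\ell$, we obtain
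$$
\gamma(H_\theta)\le\operatorname{tr}S\,\operatorname{tr}S^{-1}\le d^3d!\,e^\ell\le e^{2d\ell}.
$$

Each $v_i$ lies in the range of $G$, so $\|\varphi_i\|^2/\|v_i\|_2^2\in[\lambda_d,\lambda_1]$. The first guess thus satisfies $\operatorname{osc}(\theta-\vartheta)\le\ln\kappa_{>0}(G)$. For the second guess, Cauchy–Schwarz gives $1=\varphi_i(x_i)^2\le\|\varphi_i\|^2\mathfrak K_G(x_i)$, and hence
$$
e^{\operatorname{osc}\theta}\le\max_i\|\varphi_i\|^2\,\max_i\mathfrak K_G(x_i)\le e^{2\ell}d\,(d!)^2\rho(\mathcal X)\|\mathfrak K_G\|^2\le e^{2d\ell}\rho(\mathcal X)\|\mathfrak K_G\|^2.\qquad\square
$$

### 2.2 Calibration

We next estimate $\theta$ coarsely, up to a common additive constant. The tool is a *ranking* of a list of $m$ nonzero functions in $\mathcal V$. Draw $x$ with density proportional to the sum of their squares, select a member $f$ with probability proportional to $f(x)^2$, remove it from the list, and repeat. After $m-1$ draws the list is ordered by time of removal.

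Integrating over $x$ shows that each remaining $f$ is selected with probability proportional to $\|f\|^2$. Conditioning on the step at which the first of two members $f,g$ is removed, we see that $g$ precedes $f$ with probability $\|g\|^2/(\|f\|^2+\|g\|^2)$. Call the ranking *$\omega$-faithful* if $f$ precedes $g$ whenever $\|f\|^2\ge e^\omega\|g\|^2$. Then
$$
\mathbb P[\text{the ranking is not $\omega$-faithful}]\le\binom m2e^{-\omega}. \tag{6}
$$

For a current guess $\vartheta$, put $f_i:=e^{-\vartheta_i/2}\varphi_i$. Multiples of $f_1$ serve as the marks of a ruler, against which one ranking measures all other $f_i$ at once. Let
$$
M:=\lceil d/\ln d\rceil,\qquad\sigma:=1+\ln^2d,\qquad\omega_0:=2\ell ,
$$
and note that $\max\{3,\sqrt d\}\le M\le2d$. The calibration has two steps.

1. **Bracketing.** For $j=0,1,\dots$, set $\omega:=\omega_0e^{j\sigma}$. For each of the two initial guesses, rank $e^{\omega}f_1,e^{-\omega}f_1,f_2,\dots,f_d$. Stop as soon as $e^\omega f_1$ comes first and $e^{-\omega}f_1$ comes last. Keep that guess and set $R:=3\omega$.
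2. **Zooming.** While $R\ge2M\omega_0$, set $\omega:=R/(2M)$ and $t_j:=-R+2j\omega$ for $0\le j\le 2M$. Rank $f_2,\dots,f_d$ together with the marks $e^{t_j/2}f_1$, $1\le j<2M$. For $i\ge2$, let $j(i)$ be the number of marks ranked after $f_i$, and add $t_{j(i)}+\omega$ to $\vartheta_i$. Then replace $R$ by $R/M$.

The cost is governed by
$$
\beta_d:=\Big(1+\frac{2M}d\Big)\frac{\ln d}{\ln M}+\frac{2\ln d}{\sigma},
$$
which satisfies $\beta_d\le11$ and $\beta_d\to1$ as $d\to\infty$.

**Proposition 3.** *Let $\kappa\ge\max\{\kappa_*,3\}$. With probability at least $1-2d^2e^{-\ell}$, initialisation and calibration use at most*
$$
\beta_d\frac{d\ln\ln\kappa}{\ln d}+Cd\ell
$$
*draws and return $\vartheta$ with $\ln\gamma(H_\vartheta)\le18d\ell$.*

*Proof.* We first bound the probability that some ranking is not faithful for its value of $\omega$. The two rankings in round $j$ of the bracketing have $d+1$ members and $\omega\ge\omega_0+j$. Given the outcome of the bracketing, the values of $\omega$ used in zooming are deterministic. Indexed backwards from $j=0$, they are at least $\omega_0M^j\ge\omega_0+j$, and each of these rankings has at most $5d$ members. By (6), the probability in question is at most
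$$
\big(2+\tfrac{25}2\big)d^2\sum_{j\ge0}e^{-2\ell-j}\le d^2e^{-\ell}.
$$
Assume from now on that all rankings are faithful and that the event of Proposition 2 holds. This has the stated probability.

*Accuracy.* Define the residuals
$$
r_i:=\ln(\|f_i\|^2/\|f_1\|^2)=(\theta_i-\vartheta_i)-(\theta_1-\vartheta_1).
$$
We claim that $\max_i|r_i|\le R$ throughout the zooming. When the bracketing stops, faithfulness gives $|r_i|\le3\omega=R$. In a zooming step, the marks are $2\omega$ apart on the logarithmic scale, so they are ranked in the correct order. Faithfulness then gives
$$
t_{j(i)}-\omega\le r_i\le t_{j(i)+1}+\omega .
$$
At the endpoints $t_0=-R$ and $t_{2M}=R$, which carry no mark, the corresponding inequality follows from $|r_i|\le R$. The new residuals are thus bounded by $2\omega=R/M$, proving the claim.

On termination, $\operatorname{osc}(\theta-\vartheta)\le2R<4M\omega_0\le16d\ell$. Therefore
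$$
\gamma(H_\vartheta)\le e^{\operatorname{osc}(\theta-\vartheta)}\gamma(H_\theta)\le e^{18d\ell}.
$$

*Cost.* Put $L:=\ln\kappa+2d\ell$. One initial guess has $\max_i|r_i|\le L$, so the bracketing stops at the latest when $\omega\ge L$. It uses at most $2d(\ln L/\sigma+2)$ draws and returns $R\le3\omega_0Le^\sigma$.

The $s$th zooming step takes place only if $M^s\le\frac32Le^\sigma$, and it uses at most $d+2M$ draws. Including the initialisation, the total is at most
$$
\beta_d\frac{d\ln L}{\ln d}+5d+5d\,\frac{\sigma+1}{\ln M}.
$$
Finally, $\ln L\le\ln\ln\kappa+\ln(4d\ell)\le\ln\ln\kappa+2\ell$ and $(\sigma+1)/\ln M\le2+2\ln d\le2\ell$. $\square$

### 2.3 Iterative refinement

The remaining two stages consist of updates (4) with deterministic steps.

**Burn-in.** Start from $H_\vartheta$ and let $J$ be the smallest integer with $2^{J+2}\ge18d\ell$. For $j=J,J-1,\dots,0$, perform $4dq_j$ updates with step $\eta_j$, where
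$$
q_j:=\lceil(\ell+j)2^{-j}\rceil,\qquad\eta_j:=\exp(2^j/q_j)-1 .
$$

**Averaging.** Let $k_0:=4d\ell$ and denote the result of the burn-in by $\hat G^{(k_0)}$. For $k\ge k_0$, set
$$
\hat G^{(k+1)}:=\frac k{k+1}\hat G^{(k)}+\frac1{k+1}\,\frac{d\,B(x)B(x)^\top}{\mathfrak K_{\hat G^{(k)}}(x)},\qquad x\sim\mu_{\hat G^{(k)}}. \tag{7}
$$
Equivalently, $(k+1)\hat G^{(k+1)}$ is obtained from $k\hat G^{(k)}$ by (4) with $\eta=d/k$.

## 3 Theory

### 3.1 Matrix framing with high probability

**Theorem 4.** *Let $B$ be any dictionary in $L^2(\rho)$ spanning a space of dimension $d\ge2$. Let $p\in(0,1)$, $\kappa\ge\max\{\kappa_*,3\}$ and $k\ge4d\ell$. With probability at least $1-p$, the algorithm of Section 2 computes $\hat G^{(k)}$ from at most*
$$
k+\beta_d\frac{d\ln\ln\kappa}{\ln d}+Cd\ell
$$
*draws and, provided $\sqrt k>2\alpha$,*
$$
\gamma(\hat G^{(k)})\le\frac{\sqrt k}{\sqrt k-2\alpha},\qquad \alpha:=\sqrt{d\ell}\,\Big(1+30\Big(\frac{4d\ell}k\Big)^{1/4}\Big). \tag{8}
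$$

The proof rests on three lemmas. They track only how far the largest eigenvalue exceeds the geometric mean,
$$
\chi(H):=\ln\frac{\lambda_{\max}(S)}{(\det S)^{1/d}}\in[0,\ln\gamma(H)],\qquad S=S(H).
$$
The small eigenvalues need no separate control during the burn-in, because the averaging corrects them.

The first lemma describes a single update. It uses the Lieb–Thirring inequality [LT76]: for $A,Y\succeq0$ and integers $q\ge1$,
$$
\operatorname{tr}\big((A^{1/2}YA^{1/2})^q\big)\le\operatorname{tr}(A^qY^q).
$$

**Lemma 5.** *Let $H$ be admissible, let $H'$ be given by (4), and write $S=S(H)$ and $S'=S(H')$. There is a random unit vector $u$ such that*
$$
S'=S^{1/2}(I+\eta uu^\top)S^{1/2},\qquad\mathbb E[uu^\top]=\frac{S^{-1}}{\operatorname{tr}S^{-1}}.
$$
*In particular, $\det S'=(1+\eta)\det S$. Moreover, for every $\eta>0$ and every integer $q\ge1$,*
$$
\mathbb E\operatorname{tr}(S'^{\,q})\le\operatorname{tr}S^q+\big((1+\eta)^q-1\big)\frac{\operatorname{tr}S^{q-1}}{\operatorname{tr}S^{-1}}. \tag{9}
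$$

*Proof.* Take $u:=S^{-1/2}b(x)/\sqrt{\mathfrak K_H(x)}$. Since $b=0$ wherever $\mathfrak K_H=0$,
$$
\mathbb E[uu^\top]=z_H^{-1}\int S^{-1/2}bb^\top S^{-1/2}\,\mathrm d\rho=S^{-1}/\operatorname{tr}S^{-1}.
$$
We have $(I+\eta uu^\top)^q=I+((1+\eta)^q-1)uu^\top$. The Lieb–Thirring inequality thus gives
$$
\operatorname{tr}(S'^{\,q})\le\operatorname{tr}S^q+((1+\eta)^q-1)\,u^\top S^qu,
$$
and taking expectations proves (9). $\square$

Inequality (9) does not require $\eta$ or $q\eta$ to be small. This allows each phase of the burn-in to halve $\chi$, however large it is.

**Lemma 6.** *Let $a\ge4$, let $q\ge1$ be an integer, and suppose that $\chi(H)\le a$. Let $\tilde H$ be the result of $4dq$ updates of $H$ with step $e^{a/(4q)}-1$. Then*
$$
\mathbb P[\chi(\tilde H)>a/2]\le de^{-qa/4}.
$$

*Proof.* See Appendix A.1.

**Lemma 7.** *Start (7) from an admissible matrix with $\chi(\hat G^{(k_0)})\le2$, and fix $k\ge k_0$. With probability at least $1-2d^2e^{-\ell}$, and with $\alpha$ as in (8),*
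$$
\gamma(\hat G^{(k)})^{-1}\ge1-2\alpha/\sqrt k .
$$

*Proof.* See Appendix A.2.

*Proof of Theorem 4.* On the event of Proposition 3, the burn-in starts with $\chi\le2^{J+2}$. Apply Lemma 6 to phase $j$, conditionally on the past, with $a=2^{j+2}$ and $q=q_j$. Since $q_j2^j\ge\ell+j$, the burn-in ends with $\chi\le2$, except with probability
$$
\sum_{j\ge0}de^{-\ell-j}\le d^2e^{-\ell}.
$$
Its number of draws is
$$
4d\sum_{j=0}^Jq_j\le4d(J+2\ell+3)\le Cd\ell. \tag{10}
$$
The averaging uses $k-k_0$ draws, and Lemma 7 gives (8). The failure probabilities sum to at most $5d^2e^{-\ell}\le p$. $\square$

**Remark 8 (Omitting the calibration).** Suppose an admissible $H$ and a bound $\gamma(H)\le\kappa$ are known, for example $H=I$ for a basis with condition number at most $\kappa$. One can then start the burn-in from $H$, with the least $J\ge0$ such that $2^{J+2}\ge\ln\kappa$. By the first inequality in (10), the recursion (4) alone achieves (8) with a start-up cost of $4d\log_2\ln\kappa+Cd\ell$. The calibration saves a further factor of order $\ln d$ and removes the need to know $\kappa$.

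**Remark 9 (Relation to earlier bounds).** In contrast to (2), the constant $\alpha$ in (8) is independent of $G$ and $D$, depends on $p$ only logarithmically, and refers to steps that cost one draw each. For a probability measure and fixed $p$, Theorem 4 gives $\gamma\le2$ after
$$
\mathcal O\Big(d\log d+\frac{d\log\log\|\mathfrak K_G\|^2}{\log d}\Big)
$$
draws. The multiplicative logarithm of the $L^\infty$-norm in (3) thus becomes an additive double logarithm of the $L^2$-norm.

### 3.2 Optimality

The condition $\gamma(H)\le\frac{1+\delta}{1-\delta}$ says that some multiple of $H$ lies between $(1-\delta)G$ and $(1+\delta)G$. Let $n^*=n^*(d,\delta,p,\kappa)$ be the smallest number of draws with which some algorithm returns such an admissible $H$, with probability at least $1-p$, for every $(\rho,B)$ with $\operatorname{rk}G=d$ and $\kappa_{>0}(G)\le\kappa$. The algorithm may be randomised and adaptive, and it may know $B$ and all four parameters. Set
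$$
N_1:=\frac{d\ln(d^2/p)}{\delta^2},\qquad N_2:=\frac{d\ln\ln\kappa}{\ln d}.
$$

**Theorem 10.** *For all $d\ge2$, $0<\delta\le\frac1{40}$, $0<p\le\frac18$ and $\kappa\ge3$,*
$$
c\,(N_1+N_2)\le n^*\le C\,(N_1+N_2).
$$
*Moreover, as $d\to\infty$ and $\delta\to0$, uniformly in $p$ and $\kappa$,*
$$
(1-o(1))\max\{N_1,N_2\}\le n^*\le(1+o(1))(N_1+N_2).
$$
*The upper bounds are attained by the algorithm of Section 2.*

The lower bounds come from two lemmas. Both assume the parameter ranges of the theorem and are proved in Appendix B.

**Lemma 11.** *We have $n^*\ge(1-\frac1d)N_2-d$ and $n^*\ge\frac13\delta^{-2}$.*

**Lemma 12.** *Let $1\le r\le d/2$ be an integer such that $\zeta^2:=(1-2\delta)\ln\frac{r^2}{100p}>4$, with $\zeta>0$. Then*
$$
n^*\ge(d-2r+1)\frac{(\zeta-1)^2}{\delta^2}-12\delta^2N_1 .
$$

*Proof of Theorem 10.* For the upper bounds, take
$$
k:=\big\lceil d\ell\delta^{-2}(1+\delta)^2(1+30\sqrt{2\delta})^2\big\rceil .
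$$
Then $(4d\ell/k)^{1/4}\le\sqrt{2\delta}$, so $\alpha/\sqrt k\le\delta/(1+\delta)$, and (8) gives $\gamma\le\frac{1+\delta}{1-\delta}$. Aborting the algorithm when it exceeds the budget of Theorem 4 shows that
$$
n^*\le(1+C\sqrt\delta)\,d\ell\delta^{-2}+\beta_dN_2 .
$$
Both upper bounds follow, since $\ell\le\ln(d^2/p)+4$.

For the non-asymptotic lower bound, suppose first that $\ln(d^2/p)>16$ and take $r=\lceil d/4\rceil$. Then $d-2r+1\ge d/4$ and $\zeta^2\ge\frac14\ln(d^2/p)>4$. Since $(\zeta-1)^2\ge\zeta^2/4$, Lemma 12 gives
$$
n^*\ge\big(\tfrac1{64}-12\delta^2\big)N_1\ge N_1/128 .
$$
If instead $\ln(d^2/p)\le16$, then $N_1\le C\delta^{-2}$, and Lemma 11 gives $n^*\ge cN_1$. In both cases, Lemma 11 also gives $n^*\ge N_2/2-N_1$. Together these bounds imply $n^*\ge c(N_1+N_2)$.

For the asymptotic lower bound, take $r=\lceil d/\ln d\rceil$. Then $\zeta^2=(1-o(1))\ln(d^2/p)$ uniformly in $p$, so Lemma 12 gives $n^*\ge(1-o(1))N_1$. The claim follows from Lemma 11 and $d=o(N_1)$. $\square$

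## 4 Examples

We evaluate the bounds on the first three test problems of [TN24], extended to arbitrary $d$. The target is $\gamma\le2$ at a fixed failure probability.

### 4.1 Unbounded domain

Let $\rho$ be the standard Gaussian measure, and let $B$ be any dictionary spanning the polynomials of degree less than $d$. Here $\|\mathfrak K_G\|_{L^\infty}=\infty$, so neither the Monte Carlo bound nor (3) applies.

By Gaussian hypercontractivity, the normalised Hermite polynomial $h_j$ satisfies $\|h_j^2\|\le3^j$. Hence $\|\mathfrak K_G\|\le3^d$ and $\kappa_*\le9^d$. Theorem 4 requires $\mathcal O(d\log d)$ draws, however redundant or ill-conditioned the dictionary is.

### 4.2 Compact domain

Let $\rho$ be uniform on $[0,1]$, and let $B$ consist of the indicators of the $d$ intervals with endpoints $0,2^{-(d-1)},\dots,2^{-1},1$. Then $\|\mathfrak K_G\|_{L^\infty}=2^{d-1}$ and $\kappa_{>0}(G)=2^{d-2}$.

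Monte Carlo sampling needs on the order of $2^d$ points to hit the smallest interval, and (3) gives $\mathcal O(d^2\log d)$. Theorem 4 again gives $\mathcal O(d\log d)$.

## 5 Discussion

Theorems 4 and 10 determine the cost of learning a Gramian, up to scale, from draws alone. Some dependence on the conditioning is unavoidable. It is so weak, however, that $\mathcal O(d\log d)$ draws give a bounded oversampling factor whenever $\ln\kappa_*\le d^{\ln d}$.

**Sampling.** We count exact draws from (1). Producing them can be difficult for concentrated or high-dimensional densities, and our results do not address that cost. The lower bounds concern algorithms that see $\rho$ only through draws.

**Practical implementation.** Each update has rank one, so the pseudo-inverse can be maintained in $\mathcal O(D^2)$ operations per step. The analysis assumes exact arithmetic and does not cover the regularised setting of [HA25]. The lower-order constants have not been optimised, and we report no numerical experiments.

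**Analysis.** The iterates are not claimed to be unbiased, and the framing does not require this. When $N_1$ and $N_2$ are comparable, the asymptotic bounds in Theorem 10 differ by a factor of at most two. We do not know the exact constant in that regime.

## A Proof of Lemmas 6 and 7

### A.1 Proof of Lemma 6

Put $h:=a/(4q)$ and $T:=4dq$. Let $\bar S_t$ be the matrix $S$ after $t$ updates, rescaled to have determinant one, and let $m_t:=\frac1d\operatorname{tr}\bar S_t^{\,q}$. The inequalities between power means give
$$
\operatorname{tr}\bar S_t^{-1}\ge d,\qquad\operatorname{tr}\bar S_t^{\,q-1}\le d\,m_t^{1-1/q}.
$$
Each update multiplies the determinant by $e^h$, so (9) implies
$$
\mathbb E[m_{t+1}\mid\bar S_t]\le e^{-qh/d}\Big(m_t+\frac{e^{qh}-1}d\,m_t^{1-1/q}\Big).
$$
Let $y_t:=(\mathbb Em_t)^{1/q}$. Jensen's inequality gives $\mathbb E[m_t^{1-1/q}]\le y_t^{q-1}$. Since $y^q+qsy^{q-1}\le(y+s)^q$ for $y,s\ge0$, we obtain the linear recursion
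$$
y_{t+1}\le e^{-h/d}\Big(y_t+\frac{e^{qh}-1}{qd}\Big).
$$
Now $y_0\le e^a$, $hT/d=a$ and $\sum_{j\ge1}e^{-jh/d}\le d/h$. Because $qh=a/4\ge1$, it follows that
$$
y_T\le1+\frac{e^{qh}-1}{qh}\le e^{a/4}.
$$
Markov's inequality applied to $\lambda_{\max}(\bar S_T)^q\le d\,m_T$ yields
$$
\mathbb P[\chi(\tilde H)>a/2]\le d\,y_T^q\,e^{-qa/2}\le de^{-qa/4}.\qquad\square
$$

### A.2 Proof of Lemma 7

We use the following form of the matrix Freedman inequality [Tro11, Theorem 1.2]. Let $(F_k)$ be a martingale of symmetric $m\times m$ matrices that starts at zero and whose increments $Y_j=F_{j+1}-F_j$ satisfy $\lambda_{\max}(Y_j)\le R$. Put $V_k:=\sum_{j<k}\mathbb E_j[Y_j^2]$, where $\mathbb E_j$ is the expectation conditional on the past up to time $j$. Then, for $v,t>0$,
$$
\mathbb P\Big[\exists k:\ \lambda_{\max}(F_k)\ge\sqrt{2vt}+\tfrac23Rt\ \text{ and }\ \|V_k\|_2\le v\Big]\le me^{-t}. \tag{11}
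$$

**Normalisation.** Let
$$
S_k:=S(k\hat G^{(k)}),\qquad g_k:=\big(k(k+1)\cdots(k+d-1)\big)^{1/d},\qquad s_k:=(k_0/k)^{1/4}\le1.
$$
Rescaling $\hat G^{(k_0)}$ rescales all iterates and changes no sampling measure, so we may assume $\det S_{k_0}=g_{k_0}^d$. Lemma 5 with $\eta=d/k$ then gives $\det S_k=g_k^d$ for all $k\ge k_0$. Since $k_0\ge16d$,
$$
k\le g_k\le k+\tfrac d2\le k\big(1+\tfrac{s_k}{32}\big),\qquad\lambda_{\min}(S_k)\le g_k\le\lambda_{\max}(S_k). \tag{12}
$$
The hypothesis gives $\|S_{k_0}\|_2\le e^2g_{k_0}\le8k_0$.

By Lemma 5, the increment $\Delta_k:=S_{k+1}-S_k\succeq0$ satisfies
$$
\|\Delta_k\|_2\le\frac{d\|S_k\|_2}k,\qquad\mathbb E_k\Delta_k=\frac{d}{k\operatorname{tr}S_k^{-1}}\,I\preceq\frac{g_k}kI .
$$

**A martingale for the oscillation.** The drift of $S_k$ is an unknown multiple of the identity. It therefore cancels in the $d^2\times d^2$ matrix
$$
Z_k:=S_k\otimes I-I\otimes S_k,\qquad\text{for which}\quad\lambda_{\max}(Z_k)=\operatorname{osc}S_k .
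$$
The increments $Y_k=\Delta_k\otimes I-I\otimes\Delta_k$ have conditional mean zero and satisfy $\lambda_{\max}(Y_k)\le\|\Delta_k\|_2$. Since $\Delta_k\otimes\Delta_k\succeq0$ and $\Delta_k^2\preceq\|\Delta_k\|_2\Delta_k$,
$$
\mathbb E_kY_k^2\preceq\mathbb E_k[\Delta_k^2\otimes I+I\otimes\Delta_k^2]\preceq2d\,\frac{g_k}k\,\frac{\|S_k\|_2}k\,I. \tag{13}
$$
Let $\tau$ be the first $k\ge k_0$ with $\|S_k\|_2>25k$, and set $F_k:=Z_{\min\{k,\tau\}}-Z_{k_0}$. This martingale satisfies the assumptions of (11) with $R=25d$. By (12) and (13), $\|V_k\|_2\le52dk$.

**A crude bound for all times.** For each $j\ge1$, apply (11) with $v=52d\,2^jk_0$ and $t=\ell+j\le2^{j/2}\ell$. Recall that $d\ell=k_0/4$. A union bound gives an event $\mathcal E$ of probability at least $1-d^2e^{-\ell}$ on which, for all $j\ge1$ and all $2^{j-1}k_0\le k\le2^jk_0$,
$$
\lambda_{\max}(F_k)\le\Big(\sqrt{26}\;2^{3j/4}+\tfrac{25}6\,2^{j/2}\Big)k_0\le15\,s_kk .
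$$
On $\mathcal E$, every finite $k$ with $k_0\le k\le\tau$ therefore satisfies $\operatorname{osc}S_k\le8k_0+15s_kk\le23s_kk$. By (12),
$$
\|S_k\|_2\le g_k+\operatorname{osc}S_k\le(1+24s_k)k\le25k. \tag{14}
$$
A finite $\tau$ would contradict (14). Hence $\tau=\infty$ on $\mathcal E$, and (14) holds for all $k\ge k_0$.

**The sharp bound.** Now fix $k$. Inserting (12) and (14) into (13), and using $\sum_{j=1}^kj^{-1/4}\le\frac43k^{3/4}$, we find on $\mathcal E$ that
$$
\|V_k\|_2\le2d\sum_{j=k_0}^{k-1}(1+25s_j)\le2dk(1+34s_k).
$$
Apply (11) once more, with this value of $v$ and with $t=\ell$. With probability at least $1-2d^2e^{-\ell}$,
$$
\operatorname{osc}S_k\le8k_0+2\sqrt{dk\ell(1+34s_k)}+\tfrac{50}3d\ell\le2\sqrt{dk\ell}\,(1+17s_k)+49d\ell .
$$
Since $d\ell=\frac12s_k^2\sqrt{dk\ell}$, the right-hand side is at most $2\sqrt{dk\ell}\,(1+30s_k)=2\alpha\sqrt k$. Finally, $\lambda_{\max}(S_k)\ge k$ by (12), so
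$$
\gamma(\hat G^{(k)})^{-1}=1-\frac{\operatorname{osc}S_k}{\lambda_{\max}(S_k)}\ge1-\frac{2\alpha}{\sqrt k}.\qquad\square
$$

## B Proof of Lemmas 11 and 12

Let $\mathcal X=\{1,\dots,d\}$ and $B(i)=e_i$. For $y\in(0,\infty)^d$, let $\rho$ be the probability measure proportional to $y$. Then $G$ is proportional to $\operatorname{diag}(y)$, and a draw returns $i$ with probability proportional to $A_{ii}y_i$. Every reweighting of $\rho$ has this form, so the lower bounds also apply to algorithms that sample from arbitrary densities with respect to $\rho$.

The diagonal entries of $G^{-1/2}HG^{-1/2}$ lie between its extreme eigenvalues. A successful output must therefore satisfy
$$
\frac{\max_iy_i/H_{ii}}{\min_iy_i/H_{ii}}\le\frac{1+\delta}{1-\delta}. \tag{15}
$$
Throughout, we fix an algorithm as in the definition of $n^*$ that uses at most $n$ draws.

### B.1 Proof of Lemma 11

Consider the vectors with $y_1=1$ and $\ln y_i\in\{0,2,4,\dots\}\cap[0,\ln\kappa]$ for $i\ge2$. There are at least $(\frac12\ln\kappa)^{d-1}$ of them, and all satisfy $\kappa_{>0}(G)\le\kappa$. Condition (15) forces $|\ln y_i-\ln(H_{ii}/H_{11})|<1$, so each output is successful for at most one of these vectors.

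Once its internal randomness is fixed, the algorithm has at most $d^n$ possible outputs. Summing the success probabilities over all the vectors gives
$$
(1-p)\big(\tfrac12\ln\kappa\big)^{d-1}\le d^n.
$$
Thus $n\ln d\ge(d-1)\ln\ln\kappa-d\ln2$, which proves the first claim.

For the second claim, consider $y=(e^t,1,\dots,1)$ with $t\in\{0,5\delta\}$. Both vectors have condition number at most $3$, and no output satisfies (15) for both. The two laws of the transcript are therefore at total variation distance at least $1-2p\ge\frac34$.

The law of a single draw is an exponential family in $t$ whose sufficient statistic $\mathbf 1_{\{i=1\}}$ has variance at most $\frac14$. Each draw thus contributes at most $(5\delta)^2/8$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give $\frac34\le\frac54\delta\sqrt n$, so $n\ge\frac13\delta^{-2}$. $\square$

### B.2 Proof of Lemma 12

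**Prior.** Let the $y_i$ be independent gamma variables with shape and rate
$$
m_0:=\lceil11\ln(2d/p)\rceil\le12\ln(d^2/p).
$$
Chernoff's bound gives $\mathbb P[|y_i-1|>\frac12]\le2e^{-m_0/11}\le p/d$. Hence $\kappa_{>0}(G)\le3\le\kappa$ with probability at least $1-p$. Averaged over this prior, the algorithm fails with probability at most $2p$.

**Posterior.** Attach to each draw an auxiliary exponential variable $T$ with rate $\sum_jA_{jj}y_j$, conditionally independent of the returned index $i$. The algorithm ignores it. The pair $(i,T)$ has density
$$
A_{ii}y_i\exp\Big(-T\sum_jA_{jj}y_j\Big).
$$
The likelihood of the extended transcript is therefore proportional to $\prod_iy_i^{n_i}e^{-T_iy_i}$. Here $n_i$ counts the draws that returned $i$, and the numbers $T_i\ge0$ are determined by the transcript.

Condition on this transcript and on the internal randomness. The output $H$ is then fixed, and the $y_i$ are independent gamma variables with shapes $m_0+n_i$. These shapes sum to at most $n+m_0d$. The $2r$ smallest of them are consequently bounded by
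$$
m:=\max\Big\{\delta^{-2},\ \frac{n+m_0d}{d-2r+1}\Big\}.
$$

A gamma variable of shape less than $m$ is distributed as the product of a gamma variable of shape $m$ and an independent beta variable. After conditioning on these beta variables as well, we can write
$$
y_i/H_{ii}=a_i\Gamma_i
$$
for the $2r$ chosen indices. The $a_i>0$ are constants, and the $\Gamma_i$ are independent gamma variables with shape and rate $m$.

Split these indices into the $r$ with the largest $a_i$ and the $r$ with the smallest. Condition (15) fails if some $\Gamma_i$ in the first group exceeds $1+\delta$ and some $\Gamma_i$ in the second group is below $1-\delta$. With
$$
\psi:=\min\{\mathbb P[\Gamma_i>1+\delta],\ \mathbb P[\Gamma_i<1-\delta]\},
$$
the conditional failure probability is thus at least $(1-e^{-r\psi})^2$. This bound is deterministic, so $(1-e^{-r\psi})^2\le2p\le\frac14$. It follows that
$$
r\psi\le2\sqrt p. \tag{16}
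$$

**Gamma tails.** The density of $\Gamma_i$ at $1+t$ is
$$
\frac{m^me^{-m}}{\Gamma(m)}\cdot\frac{e^{-m(t-\ln(1+t))}}{1+t}.
$$
By Stirling's formula, the first factor is at least $\frac13\sqrt m$. For $|t|\le\delta+m^{-1/2}\le2\delta$, we have $(1+t)^{-1}\ge\frac23$ and
$$
t-\ln(1+t)=\int_0^t\frac s{1+s}\,\mathrm ds\le\frac{t^2}{2(1-2\delta)}.
$$
Integrating over either of the two intervals $\delta<|t|\le\delta+m^{-1/2}$ gives
$$
\psi\ge\frac15\exp\Big(-\frac{(\delta\sqrt m+1)^2}{2(1-2\delta)}\Big).
$$
Together with (16), this yields $\delta\sqrt m+1\ge\zeta>2$. In particular $m>\delta^{-2}$, so
$$
\frac{n+m_0d}{d-2r+1}=m\ge\frac{(\zeta-1)^2}{\delta^2}.
$$
Since $m_0d\le12\delta^2N_1$, the lemma follows. $\square$
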